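# On the Value of Age in Remote Estimation of Markov Sources: Hold Receivers and the Arrow of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a receiver can gain from the age of its information when it tracks a finite irreducible Markov source. The distortion is a power of a metric. We compare arbitrary causal schemes, which may exploit age, silence and coding, with *hold schemes*, whose receiver repeats a value chosen by the sensor until the next packet arrives. If the source is not lazy, the receiver alternates between two such values. Over a reliable channel, we show that any scheme with transmission frequency $F$ can be replaced by a hold scheme with frequency $O(F+\sigma)$ and a constant factor more error, where $\sigma$ is the entropy production rate of the source. The constants depend on neither the source nor the metric. For reversible sources, frequency $(2+\epsilon)F$ suffices with an error factor depending only on $\epsilon$, and the constant $2$ is optimal. For lazy sources under the error probability, a zero-order hold receiver and a coin-tossing sensor need frequency $O(F+\sqrt{F\sigma})$, and this order is tight. If such a source is also reversible, this model-free pair attains at most three times the jointly optimal Lagrangian cost over every i.i.d. packet-drop channel with acknowledgments.

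**Index Terms.** Age of information, remote estimation, zero-order hold, reversibility, entropy production.

## I. Introduction

A monitor that receives only occasional updates must decide what to report between them. The zero-order hold (ZOH) repeats the last update. A more capable receiver uses the age of information (AoI) to propagate that update through the source model. In a push-based system it can also learn from silence, and then the sensor and the receiver must be designed jointly.

Luo and Pappas [1] examined what age contributes when the sensor already selects updates by their significance. They paired such a sensor with an age-based maximum a posteriori (MAP) estimator and observed substantial savings numerically. They also identified a family of fully symmetric sources for which MAP and ZOH coincide.

This leaves open how large the contribution of age can be, and which property of the source governs it. For a symmetric unimodal random walk, holding is optimal [4]. For a nearly deterministic rotation, a clock replaces almost every packet. We show that a large gain always requires irreversibility. Our main contributions are as follows.

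(1) For every finite irreducible source and every power of a metric, we bound the advantage of arbitrary schemes over hold schemes on a reliable channel in terms of the entropy production rate. The bound on the ratio of Lagrangian costs has the optimal order.

(2) For reversible sources on a reliable channel, we show that age, silence and coding together save at most a factor $2+\epsilon$ in transmissions, once a constant factor in error is allowed. The factor $2$ is sharp, and it can be replaced by a factor close to $1$ for slowly varying sources. For lazy sources the result also holds with packet drops.

(3) For lazy sources and the error probability, we obtain sharper guarantees with the ordinary ZOH and a memoryless sensor. In the reversible case they extend to the lasting-impact cost of [1], with a factor that depends on the penalties.

Section II discusses earlier work and Section III sets up the problem. Section IV gives the main results, and Section V shows their tightness. Section VI concludes, and the appendices contain the longer proofs.

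## II. Related Work

Jointly optimal sensors and estimators are known for random walks and autoregressive sources under symmetry and unimodality assumptions [2]–[4]. For general finite chains, Santi, Soleymani and Gündüz [5] study the benefit of decoding silence. Cogill, Lall and Hespanha [6] give a factor-six scheduling rule for a linear plant with a prescribed estimator. Randomized and error-triggered policies are analyzed for particular sources in [8]. Our guarantees need no spatial symmetry, and they are measured against all sensors and all receivers.

Besides [1], the closest work is that of Liyanaarachchi, Ulukus and Akar [7]. In a pull-based system, they show that the MAP estimate of a reversible continuous-time chain changes finitely often with age, whereas it can oscillate forever for an irreversible chain. We bound what such changes are worth in a push-based system, uniformly over sources.

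In stochastic thermodynamics, entropy production limits the precision of currents [9] and is related to the coherence of oscillations [10]–[12]. It can also be bounded from below by comparing pieces of a trajectory with their reversals [13]. Lemma 3 is an inequality of the latter kind for arbitrary families of words. The Cauchy–Schwarz estimate of probability currents in Appendix C is standard in this literature; see [11].

Three further ideas come from elsewhere. The absence of drift in stationary reversible chains underlies Ball's Markov type [14]. Comparing two independent samples with a best predictor goes back to Cover and Hart [15]. The Dirichlet form inequality for lazy chains is due to Mihail and Fill [16].

## III. System Model and Problem Formulation

### A. System Model

The source $\{X_t\}_{t\ge0}$ is an irreducible Markov chain on a finite set $\mathbb X$, with transition matrix $M$, started from its stationary distribution $\mu$. It is *lazy* if $M_{x,x}\ge 1/2$ for all $x$. With $Q_{xy}=\mu(x)M_{x,y}$, its *entropy production rate* is

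$$\sigma=\sum_{x,y}Q_{xy}\ln\frac{Q_{xy}}{Q_{yx}}\in[0,\infty].$$

The source is reversible if and only if $\sigma=0$. Bounds involving $\sigma$ are asserted when it is finite.

The receiver tracks $W_t=f(X_t)$, where $f$ maps $\mathbb X$ into a finite metric space $(\mathbb A,d)$. At time $t\ge1$, the sensor transmits if $U_t=1$. The packet arrives if $H_t=1$, where the $H_t$ are i.i.d. Bernoulli variables with mean $p_s>0$, independent of the source. A lost packet looks like silence, and receptions are acknowledged before the next slot. One packet is delivered at time $0$, and we set $H_0=1$. Let $\Theta_t$ be the time since the last reception, and let $Z_t=X_{t-\Theta_t}$.

A *scheme* may use a shared random seed $\xi$ that is independent of the source and the channel. The decision $U_t$ and the packet are arbitrary functions of $\xi$, $X_{0:t}$ and earlier channel outputs. The estimate $\hat W_t\in\mathbb A$ is an arbitrary function of $\xi$ and the channel outputs up to time $t$.

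**Definition 1.** Let $k=1$ if the source is lazy, and $k=2$ otherwise. In a *hold scheme*, each packet carries points $a_0,\dots,a_{k-1}\in\mathbb A$, and the receiver outputs $a_{\Theta_t\bmod k}$ from the last packet received.

Thus the receiver ignores age for a lazy source, and otherwise uses only its parity. Parity is needed for sources such as a binary chain that flips in almost every slot. The held value need not be the sampled value. The ZOH is the special case $\hat W_t=f(Z_t)$.

### B. Performance Measure

Fix $p\in[1,\infty)$. For $D,F>0$, a scheme *achieves* $(D,F)$ if

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,d(W_t,\hat W_t)^p\le D,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,U_t\le F.$$

The two upper limits are its *distortion* and its *frequency*. A finite grid in any Euclidean space, with $p=2$, gives the mean squared error. The discrete metric gives the error probability.

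### C. Problem Formulation

We ask which pairs hold schemes achieve when some scheme achieves $(D,F)$. For a price $\lambda>0$, we also consider the Lagrangian cost, which is the distortion plus $\lambda$ times the frequency. Its infima over all schemes and over hold schemes are denoted by $\mathcal L^\lambda$ and $\mathcal L^\lambda_{\rm hold}$. The next lemma places optimal hold schemes in the architecture of [1].

**Lemma 1.** If $p_s=1$, the cost $\mathcal L^\lambda_{\rm hold}$ is attained by sending source states to a receiver of the form $\hat W_t=h(Z_t,\Theta_t\bmod k)$.

*Proof.* Hold schemes are the policies of a finite Markov decision process whose state consists of $X_t$, the stored tuple and its phase. After a transmission, neither the cost nor the next state depends on the old tuple or phase. Each discounted problem therefore has an optimal stationary deterministic policy [17] in which the tuple sent depends on $X_t$ alone. One of these finitely many policies is optimal along a sequence of discount factors tending to one. Its normalized discounted cost converges to its average cost. For any other policy, the upper limit of the normalized discounted costs is at most that of the time averages. ∎

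Define the prediction error and the holding error at lag $n$ by

$$e(n)=\min_{h:\mathbb X\to\mathbb A}\mathbb E\,d(W_n,h(X_0))^p,\qquad \phi(n)=\mathbb E\,d(W_n,W_0)^p.$$

By the Markov property, any estimate of $W_t$ based on $\xi$, the channel states and $X_{0:t-n}$ has error at least $e(n)$. In particular, $e$ is non-decreasing. Let $G_t$ be the time since the last slot $s\le t$ with $H_s=1$. It converges in law to $G$, where $\Pr[G=n]=p_s(1-p_s)^n$.

**Lemma 2.** If $(D,F)$ is achievable, then $\mathbb E\,e(G)\le D$. For the discrete metric, also $e(n)\le D+np_sF$.

*Proof.* Given the channel states, $\hat W_t$ depends on the source only through $X_{0:t-G_t}$. This proves the first claim. For the second, consider the estimate that would be produced at time $t$ if nothing arrived in $(t-n,t]$. It errs with probability at least $e(n)$, and it equals $\hat W_t$ unless a packet arrives in that interval. Apply the union bound and average over $t$. ∎

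## IV. Structural Results

### A. General Sources

**Theorem 1.** Let $p_s=1$.

i. If some scheme achieves $(D,F)$, then a hold scheme achieves $\big(22\cdot39^pD,\ 22F+12\sigma\big)$.

ii. If $\mathcal L^\lambda>0$ and $s=\lambda\sigma/\mathcal L^\lambda$, then

$$\frac{\mathcal L^\lambda_{\rm hold}}{\mathcal L^\lambda}\le 40^p\left(11+\frac{4s}{\ln(2+s)}\right).$$

The constants have not been optimized. They do not involve the number of states, the mixing time, or the dimension or diameter of $\mathbb A$.

Between packets, any receiver follows a planned path. A hold scheme can imitate it by sending an extra packet whenever the plan has moved appreciably. The proof must therefore count predictable movements. We show that the *time reversal* of a predictable movement is costly for the original scheme, so reversed movements are rare. The following lemma then bounds the number of forward ones.

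Let $\mathcal V$ be any set of words over $\mathbb X$, each with at least two letters, and let $\mathcal V^*$ be the set of their reversals. An integer interval $[a,b]$ is an *occurrence* of $\mathcal V$ if $X_{a:b}\in\mathcal V$. Intervals are *non-overlapping* if the sets $(a,b]$ are disjoint. Let $N_{\mathcal V}(s,t)$ be the largest number of non-overlapping occurrences in $[s,t]$.

**Lemma 3.** For every $T$ and every $\theta>0$,

$$\theta\,\mathbb E N_{\mathcal V}(0,T)\le T\sigma+(e^\theta-1)\,\mathbb E N_{\mathcal V^*}(0,T).$$

*Proof.* Write $N=N_{\mathcal V}$ and $c=e^\theta-1$. Let $P$ be the law of $X_{0:T}$ and $P^*$ the law of its reversal. The latter is also Markov with marginals $\mu$, and $D_{\rm KL}(P\|P^*)=T\sigma$. Define

$$S_t=\mathbb E^*[N(0,T)-N(t,T)\mid X_{0:t}],$$

$$\chi_t(X_t)=\mathbb E^*[N(t,T)-N(t+1,T)\mid X_t]\ge0.$$

Then $S_0=0$, $S_T=N(0,T)$, and $\mathbb E^*[S_{t+1}\mid X_{0:t}]=S_t+\chi_t(X_t)$. At most one member of a non-overlapping family uses the step from $t$ to $t+1$. Hence

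$$N(0,t)\le N(0,T)-N(t,T)\le N(0,T)-N(t+1,T)\le N(0,t)+1,$$

so both $S_t$ and $S_{t+1}$ lie in $[N(0,t),N(0,t)+1]$.

Let $\psi$ interpolate $n\mapsto e^{\theta n}$ linearly between integers. On this interval, $\psi$ is affine with slope at most $c\,\psi(S_t)$. Therefore

$$\mathbb E^*[\psi(S_{t+1})\mid X_{0:t}]\le\psi(S_t)\,e^{c\chi_t(X_t)}.$$

It follows that $\mathbb E^*e^Y\le1$ for $Y=\theta N(0,T)-c\sum_{t<T}\chi_t(X_t)$. The Gibbs inequality $\mathbb EY\le D_{\rm KL}(P\|P^*)+\ln\mathbb E^*e^Y$ gives $\mathbb EY\le T\sigma$. Since $P$ and $P^*$ have the same marginals,

$$\mathbb E\sum_{t<T}\chi_t(X_t)=\mathbb E^*N(0,T)=\mathbb EN_{\mathcal V^*}(0,T).\qquad∎$$

**Proposition 1.** Let $p_s=1$ and let $(D,F)$ be achievable. For $\lambda,\theta>0$, put

$$R=F+D/\lambda,\qquad F'=4R+\frac{\sigma+4(e^\theta-1)R}{\theta}.$$

Then a hold scheme achieves $(39^p\lambda F',F')$.

*Proof.* See Appendix A. ∎

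*Proof of Theorem 1.* For (i), take $\theta=1$ and $\lambda=D/(F+\sigma)$. Then $F'\le11R+\sigma=22F+12\sigma$, and $\lambda F'\le22D$.

For (ii), Proposition 1 gives $\mathcal L^\lambda_{\rm hold}\le40^p\lambda F'$. Let $R$ decrease to $\mathcal L^\lambda/\lambda$, and take $\theta=\frac12\ln(e^2+s)\ge1$. Since $e^\theta\le e+s/(2e)$, the limit of $F'/R$ is at most $4e+(1+2/e)s/\theta$. This is at most $11+4s/\ln(2+s)$. ∎

### B. Reversible Sources

Let $\gamma=1/\min_xM_{x,x}$ for a lazy source, and $\gamma=2$ otherwise. In both cases $\gamma\le2$.

**Theorem 2.** For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Suppose that the source is reversible, and that either $p_s=1$ or the source is lazy. If some scheme achieves $(D,F)$, then a hold scheme achieves

$$\big(C_\epsilon^{\,p}D,\ (\gamma+\epsilon)F\big).$$

*Proof.* See Appendix B. ∎

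Reversible sources include all birth–death chains and all random walks on weighted undirected graphs. For a finite reversible continuous-time chain, $\gamma\to1$ as the slot length tends to zero. In that regime, everything that age and silence offer is matched by a constant factor in error and an arbitrarily small fraction of extra packets. The constant $C_\epsilon$ produced by the proof is large.

### C. Error Probability and the Zero-Order Hold

The *coin policy* with parameter $\alpha\in(0,1]$ uses the ZOH receiver. The sensor transmits with probability $\alpha$ when $W_t\ne\hat W_{t-1}$, and is silent otherwise.

**Theorem 3.** Let the source be lazy, let $d$ be the discrete metric, and suppose that some scheme achieves $(D,F)$.

i. If the source is reversible, then for every $p_s$ and every $\epsilon>0$, a coin policy achieves $\big((2+2/\epsilon)D,\ (1+\epsilon)F\big)$. Moreover, the choice $\alpha=\min\{1,1/(2\lambda)\}$ has Lagrangian cost at most $3\mathcal L^\lambda$.

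ii. If $p_s=1$, then a coin policy achieves $\big(16D,\ 24F+4\sqrt{F\sigma}\big)$, whether or not the source is reversible.

*Proof.* See Appendix C. ∎

The last policy in (i) needs no knowledge of the source or the channel. By (ii), beating the ZOH by a large factor $g$ in frequency and by a factor $16$ in error requires $\Omega(g^2)$ nats of entropy production per packet.

We now turn to the cost in [1]. Take $W_t=X_t$. A slot costs $\rho_{i,j}(\delta)$ when the same error $(i,j)$ has lasted $\delta$ slots, where each $\rho_{i,j}$ is non-decreasing. Put

$$\underline\rho=\min_{i\ne j}\rho_{i,j}(1),\qquad \bar\rho=\max_{i\ne j}\sum_{\delta\ge1}(1-M_{i,i})M_{i,i}^{\delta-1}\rho_{i,j}(\delta).$$

**Corollary 1.** Let the source be lazy and reversible, with $0<\underline\rho\le\bar\rho<\infty$. Suppose that some scheme has average lasting impact at most $J>0$ and frequency at most $F>0$. Then, for every $\epsilon>0$, a coin policy has lasting impact at most $(2+2/\epsilon)(\bar\rho/\underline\rho)J$ and frequency at most $(1+\epsilon)F$.

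*Proof.* The given scheme has error probability at most $J/\underline\rho$, so Theorem 3.i applies. Under the coin policy, an error $(i,j)$ continues with probability $\pi=M_{i,i}(1-\alpha p_s)\le M_{i,i}$. Its expected cost divided by its expected duration is $\sum_\delta(1-\pi)\pi^{\delta-1}\rho_{i,j}(\delta)\le\bar\rho$. ∎

## V. Tightness Results

All examples use the discrete metric and $p_s=1$. We write $D'$ and $F'$ for the distortion and frequency of a hold scheme.

### A. The Order $s/\ln s$ in Theorem 1

Let $W_t=X_t$ move on $\mathbb Z_3$ by $+1$ with probability $1-\eta$ and by $-1$ with probability $\eta<1/2$. Reporting only the backward steps gives zero error at frequency $\eta$. Lemma 2 gives $\mathcal L^1\ge e(1)=\eta$, so $\mathcal L^1=\eta$.

The event $W_t\ne W_{t-2}$ has probability at least $1/2$. It forces a hold scheme to transmit at $t-1$ or $t$, or to err at $t-2$ or $t$. Hence $D'+F'\ge1/4$, and the cost ratio is at least $1/(4\eta)$.

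Here $\sigma=(1-2\eta)\ln\frac{1-\eta}{\eta}$, so $s/\ln s\sim1/\eta$ as $\eta\to0$. Theorem 1.ii therefore has the optimal order for every fixed $p$.

### B. The Factor Two in Theorem 2

Let $W_t=X_t\in\{0,1\}$, with $M_{0,1}=\eta$ and $M_{1,0}=1$. This chain is reversible. Reporting each visit to $1$ achieves $(D,F)$ for $F=\mu(1)$ and every $D>0$.

The word $0001000$ is centered at $t$ with probability $(1-\eta)^4F$, and distinct centers are at least four slots apart. For each $u\in\{t,t+2\}$, a hold scheme must transmit at $u-1$ or $u$, or err at $u-2$ or $u$. A packet meets at most one of these requirements, and an error meets at most two. Thus

$$F'+2D'\ge2(1-\eta)^4F.$$

Taking $\eta$ and then $D$ small shows that no frequency factor below $2$ works for all reversible sources, whatever the error factor.

### C. The Order $\sqrt{F\sigma}$ in Theorem 3

Fix integers $C\ge1$ and $m\ge4$, and put $L=16Cm$. Let $X_t$ move on $\mathbb Z_{2L}$ by $+1,0,-1$ with probabilities $3/8,1/2,1/8$. Let $W_t$ indicate which half of the cycle contains $X_t$. Then $\sigma=\frac14\ln3<1$.

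Send $X_t$ every $m^2$ slots and estimate the position by $Z_t+\lfloor\Theta_t/4\rfloor$. The position error has mean absolute value at most $2m$, and it is independent of the uniformly distributed $Z_t$. This scheme therefore achieves $D=2m/L=1/(8C)$ and $F=m^{-2}$.

Over $4L$ slots, the displacement has mean $L$ and variance at most $4L$. Hence $\phi(4L)\ge1-2/\sqrt L\ge3/4$. Every hold scheme satisfies $\phi(4L)\le2D'+4LF'$. Thus $D'\le CD$ forces

$$F'\ge\frac1{8L}\ge\frac{\sqrt{F\sigma}}{128\,C},$$

and $\sigma/F$ can be made arbitrarily large.

### D. Dependence on the Penalties

Corollary 1 cannot hold with a universal factor. Take a binary symmetric source with flip probability $\eta$, and let $\rho_{i,j}(\delta)=\delta$. A receiver that alternates its estimate keeps resetting the error duration, so it pays at most $1$ without any packets.

On the other hand, flips flanked by two runs of at least $\lfloor1/\eta\rfloor$ slots occur at rate $\Omega(\eta)$. Each costs a hold scheme $\Omega(\eta^{-2})$ unless a packet arrives during those runs. A hold scheme with frequency $o(\eta)$ therefore pays $\Omega(1/\eta)$.

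## VI. Conclusion

For powers of a metric on a reliable channel, a large gain from the age of information requires an irreversible source, and entropy production bounds the gain. For reversible sources, a receiver that knows only the parity of the age matches every causal scheme, up to a constant factor in error and a factor $2+\epsilon$ in transmissions. The best error constants remain open. It also remains open whether the square-root law of Theorem 3 extends to the mean squared error.

## Appendix A: Proof of Proposition 1

Rescale $d$ so that $\lambda=1$. Fix a horizon $T$, and let $\mathcal F_t$ be generated by $\xi$ and $X_{0:t}$. For sequences in $\mathbb A$ and an integer interval $I$, write

$$\|w-w'\|_I=\Big(\sum_{t\in I}d(w_t,w'_t)^p\Big)^{1/p},\qquad \operatorname{osc}_I(w)=\min_{h\ k\text{-periodic}}\|w-h\|_I.$$

The oscillation is monotone in $I$, $1$-Lipschitz in $w$, and invariant under shifts and reflections of time. Under $\Pr_x$, the sequence $W'_0,W'_1,\dots$ is a fresh copy of the signal started in state $x$.

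*Step 1: Marks and plans.* Time $0$ is a *mark*. After a mark $\kappa$, the next mark is the first $t>\kappa$ such that

$$U_t=1\quad\text{or}\quad\sum_{\kappa<u\le t}d(W_u,\hat W_u)^p>1$$

in the given scheme. Let $K$ be the expected number of marks in $(0,T]$. Then $\limsup K/T\le R$.

The *plan* issued at $\kappa$ is the following $\mathcal F_\kappa$-measurable sequence. Put $g_\kappa=W_\kappa$. For $t>\kappa$, let $g_t$ be the estimate that would be produced if no packet arrived in $(\kappa,t]$. The plan *in force* at time $a$ is that of the last mark not after $a$. For this plan,

$$\|W-g\|_{[a,b]}\le1\quad\text{if }(a,b]\text{ contains no mark}.\tag{A1}$$

*Step 2: The hold scheme.* Fix a level $\omega>0$. The *grid* of a plan is

$$t_0=\kappa,\qquad t_{j+1}=\min\{t>t_j:\operatorname{osc}_{[t_j,t]}(g)>\omega\},$$

with $\min\emptyset=\infty$. A point $t_j$ with $j\ge1$ is *reached* if it strictly precedes the next mark. The cell $[t_{j-1},t_j]$ is then *completed*. Completed cells are non-overlapping.

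In the hold scheme $\mathcal H_\omega$, the sensor simulates the given scheme and transmits at all marks and reached points. At $t_j$ it sends a $k$-periodic sequence within distance $\omega$ of $g$ on $[t_j,t_{j+1})$. Such a sequence also exists when $t_{j+1}=\infty$, since there are finitely many candidates. The scheme is causal because the plan and its grid are known at $\kappa$.

By (A1), the output is within distance $\omega+1$ of $W$ on each holding interval. The distortion of $\mathcal H_\omega$ is therefore at most $(\omega+1)^p$ times its frequency.

*Step 3: Safe intervals.* For $q\in(0,1)$, call $[a,b]$ *$q$-safe* if

$$\Pr[\text{no mark in }(a,b]\mid\mathcal F_s]>q\quad\text{for every }s\in[a,b].$$

Taking $s=b$ shows that there is then no mark in $(a,b]$. Subintervals of a $q$-safe interval are $q$-safe. By (A1) and the Markov property, a $q$-safe interval satisfies

$$\Pr\nolimits_{X_s}\Big[\sum_{u=0}^{b-s}d(W'_u,g_{s+u})^p\le1\Big]>q\quad\text{for every }s\in[a,b].\tag{A2}$$

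In this appendix, *safe* means $\frac12$-safe. A reached point $t_j\le T$ is *exceptional* if $[t_{j-1},\min(t_{j+1},T)]$ is not safe.

**Lemma 4.** The following hold at every level $\omega$.

i. The expected number of exceptional points is at most $3K$.

ii. Let $[a,b]\subseteq[0,T]$ satisfy $\operatorname{osc}_{[a,b]}(g)>\omega$, and suppose that $(a,b]$ contains no mark and no exceptional point. Then $[a,b]$ contains a safe interval $J$ with $\operatorname{osc}_J(g)>\omega$.

*Proof.* (i) Fix $a<c\le b\le T$. Let $E\in\mathcal F_a$ be the event that the plan in force at $a$ has

$$(t_{j-1},t_j,\min(t_{j+1},T))=(a,c,b)$$

for some $j$. Let $A_1$ and $A_2$ be the events that the first mark after $a$ lies in $(a,c]$ and in $(c,b]$, respectively. Doob's maximal inequality gives

$$\Pr[E,\ [a,b]\text{ not safe}]\le2\Pr[E\cap A_1]+2\Pr[E\cap A_2].$$

On $E\cap A_1$, the interval is not safe and $c$ is not reached. Hence the probability that $E$ holds and $c$ is an exceptional point of this plan is at most $\Pr[E\cap A_1]+2\Pr[E\cap A_2]$. Sum over the triples $(a,c,b)$. Each mark ends one plan, so it is counted at most once through $A_1$ and at most once through $A_2$.

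(ii) Choose $j$ with $t_{j-1}\le a<t_j$. Since the oscillation on $[t_{j-1},t_j)$ is at most $\omega$, we have $t_j\le b$. Thus $t_j$ is reached and is not exceptional, so $J=[a,\min(b,t_{j+1})]$ is safe. Either $J=[a,b]$, or $J$ contains $[t_j,t_{j+1}]$. ∎

*Step 4: Reversed predictable words are rare.* Let $\mathcal V$ consist of the words $x_{0:L}$ for which some sequence $h_{0:L}$ satisfies $\|f(x)-h\|_{[0,L]}\le1$, $\operatorname{osc}_{[0,L]}(h)>38$, and

$$\Pr\nolimits_{x_s}\Big[\sum_{u=0}^{L-s}d(W'_u,h_{s+u})^p\le1\Big]>\tfrac12\quad\text{for }0\le s\le L.$$

By (A1) and (A2), every safe completed cell at level $38$ is an occurrence of $\mathcal V$.

**Lemma 5.** $\mathbb EN_{\mathcal V^*}(0,T)\le4K$.

*Proof.* Let $[a_0,b_0]\subseteq[0,T]$ be an occurrence of $\mathcal V^*$. By Lemma 4.i, it suffices to show that $(a_0,b_0]$ contains a mark or an exceptional point at level $36$. Suppose that it does not.

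Reversing the witness $h$ gives a sequence $\bar g$ on $[a_0,b_0]$ with $\|W-\bar g\|\le1$, $\operatorname{osc}(\bar g)>38$, and

$$\Pr\nolimits_{X_s}\Big[\sum_{u=0}^{s-a_0}d(W'_u,\bar g_{s-u})^p\le1\Big]>\tfrac12\quad\text{for }s\in[a_0,b_0].\tag{A3}$$

By (A1), $\|g-\bar g\|\le2$ on this interval, so $\operatorname{osc}(g)>36$. Lemma 4.ii gives a safe subinterval $J=[a,b]$ with $\operatorname{osc}_J(g)>36$.

For $s\in J$, the events in (A2) and (A3) have probability above $1/2$ under the same law. They therefore intersect. The triangle inequality and $\|g-\bar g\|\le2$ yield

$$\sum_{u=1}^{\min(s-a,\,b-s)}d(g_{s+u},g_{s-u})^p\le4^p.$$

Thus the plan is nearly symmetric about every point of $J$.

Each pair of distinct times of equal parity in $J$ has an interior midpoint. The sum of $d(g_i,g_j)^p$ over these unordered pairs is therefore at most $(|J|-2)4^p$. Each parity class has at least $(|J|-1)/2$ points. Replace $g$ on each class by its value at a uniformly random point of that class. The expected $p$th power of the resulting distance is at most

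$$\frac{4}{|J|-1}(|J|-2)4^p\le16^p.$$

Hence $g$ is within distance $16$ of a $2$-periodic sequence on $J$. This is a contradiction if $k=2$.

If $k=1$, write $M=(\mathrm{Id}+M')/2$ with $M'$ stochastic. Generate the copy in (A2), for $s=a$, with fair coins $\zeta_t$, where $\zeta_t=1$ makes the chain stay put at the corresponding step. On the event in (A2), Minkowski's inequality gives

$$\sum_{a\le t<b}\zeta_t\,d(g_t,g_{t+1})^p\le2^p.$$

More than half of all coin sequences satisfy this inequality, so some sequence and its complement both do. Hence $\sum_{a\le t<b}d(g_t,g_{t+1})^p\le2^{p+1}\le4^p$.

Now replace $g_t$ by $g_{t-1}$ whenever $t-a$ is odd. This moves $g$ by at most $4$, and the result is within $2^{1/p}\cdot16$ of a constant. Thus $\operatorname{osc}_J(g)\le36$, again a contradiction. ∎

*Step 5: Counting packets.* Every packet of $\mathcal H_{38}$ in $(0,T]$ is sent at a mark, at an exceptional point, or at the end of a safe completed cell. By Lemmas 3–5, the expected number of these packets is at most

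$$4K+\mathbb EN_{\mathcal V}(0,T)\le4K+\frac{T\sigma+4(e^\theta-1)K}{\theta}.\tag{A4}$$

Divide by $T$, let $T\to\infty$, and undo the rescaling. ∎

## Appendix B: Proof of Theorem 2

First let $p_s=1$, and keep the notation and scaling of Appendix A. An interval is an *$\omega$-feature* of a sequence if the oscillation of the sequence on it exceeds $\omega$. Unless stated otherwise, the sequence is $W$.

If $[a,b]$ is a $39$-feature, then $\mathcal H_{38}$ transmits in $(a,b]$. Let $N_{39}$ be the largest number of non-overlapping $39$-features in $[0,T]$. Setting $\sigma=0$ and letting $\theta\to0$ in (A4) gives

$$\mathbb EN_{39}\le8K.\tag{B1}$$

We also need a deterministic fact.

**Lemma 6.** For integers $n,N\ge1$, there is $\omega_0$, depending only on $n$ and $N$, with the following property. Let $w$ be a sequence on $[0,L]$ with $d(w_t,w_{t-k})\le4$ for $k\le t\le L$, and with fewer than $n$ non-overlapping $39$-features. If $\operatorname{osc}_{[0,L]}(w)>\omega_0$, then $w$ has a $43$-feature $[a,b]$ at distance at least $N(b-a)$ from both ends.

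*Proof.* We use two rules for extending an interval $A$.

First, suppose that intervals $A$ and $B$ share at least $\max(2,|B|/m)$ points, where $m\ge1$. Then

$$\operatorname{osc}_{A\cup B}\le(1+3m)(\operatorname{osc}_A+\operatorname{osc}_B).\tag{B2}$$

Indeed, the two best periodic approximations are within $\operatorname{osc}_A+\operatorname{osc}_B$ of each other on $A\cap B$. Each residue class modulo $k$ fills at least a third of $A\cap B$. Their distance on $B$ is therefore at most $(3m)^{1/p}$ times as large.

Second, if $|A|\ge2$, adding one adjacent point raises the oscillation to at most $2\operatorname{osc}_A+4$. This follows from the increment bound.

Suppose now that no feature as in the statement exists. Put

$$r(t)=\Big\lfloor\frac{\min(t,L-t)}{2N+1}\Big\rfloor,\qquad B_t=[t-r(t),t+r(t)].$$

Then $\operatorname{osc}_{B_t}\le43$ for every $t$. A greedy partition also splits $[0,L]$ into at most $n$ blocks, each of oscillation at most $39$.

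Let $c=\lfloor L/2\rfloor$. If $r(c)\le1$, then $L\le8N+3$. Two adjacent points have oscillation at most $4$, and the second rule bounds the total.

Otherwise, start from $A=B_c$. While the right end $y$ of $A$ has $r(y)\ge2$, perform the following round.

- Attach $B_y$ by (B2) with $m=2$. Its left half lies in $A$, because $r(y)\le r(c)$.
- Let $z$ be the end of the block containing $y+1$. If $z$ is not yet covered, attach $[y+1,z]$ by (B2) with $m=4N+2$. This interval shares $r(y)$ points with $A$ and has at most $L-y\le(4N+2)r(y)$ points.

Each round finishes a block, so there are at most $n$ rounds. Fewer than $4N+2$ points then remain on the right, and the second rule adds them. Treat the left side in the same way. The resulting bound on $\operatorname{osc}_{[0,L]}(w)$ depends only on $n$ and $N$. ∎

Fix $q\in(0,1)$ and integers $n,m\ge1$. Put $N=2m+8$ and $\omega=\omega_0+1$. We count the completed cells of $\mathcal H_\omega$ in $[0,T]$ in four cases.

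*Case 1: Cells with a predicted jump.* Let $g$ be the plan in force at $t-1$. Call $t\ge k$ a *miss* if $d(W_t,g_t)>1$. Call it a *jump* if it is not a miss and $d(W_{t-k},g_t)>3$. Every miss is a mark. We claim that

$$\Pr[t\text{ is a jump}]\le(\gamma-1)\Pr[t\text{ is a miss}].\tag{B3}$$

Let $k=1$. On the $\mathcal F_{t-1}$-event $d(W_{t-1},g_t)>3$, staying put causes a miss. A miss thus has conditional probability at least $1/\gamma$, and a jump at most $1-1/\gamma$. This proves (B3).

Let $k=2$, and condition on $X_{t-1}$. By reversibility, $W_{t-2}$ and $W_t$ have the same law $\nu$, and $W_t$ is independent of $\mathcal F_{t-1}$. Let $B$ be a closed unit ball of largest mass $b=\nu(B)$. Put

$$\Delta=\Pr[\text{jump}\mid\mathcal F_{t-1}]-\Pr[\text{miss}\mid\mathcal F_{t-1}].$$

Always $\Delta\le2b-1$, which settles the case $b\le1/2$. Suppose that $b>1/2$ and $W_{t-2}\in B$. If $d(W_{t-2},g_t)>3$, the unit ball around $g_t$ is disjoint from $B$, so $\Delta\le1-2b$. Otherwise a jump is impossible, so $\Delta\le-(1-b)$. Therefore

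$$\mathbb E[\Delta\mid X_{t-1}]\le(1-b)(2b-1)-b\min(2b-1,1-b)\le0.$$

This proves (B3). The expected number of completed cells $[a,b]$ with a jump in $(a,b]$ is thus at most $(\gamma-1)K$. Within every other completed cell, $d(W_t,W_{t-k})\le4$.

*Case 2: Cells that are not $q$-safe.* Fix $a<b\le T$. Let $E\in\mathcal F_a$ be the event that $[a,b]$ is a cell of the plan in force at $a$. Let $V$ be the event of no mark in $(a,b]$. Stopping at the first $s\in[a,b]$ with $\Pr[V\mid\mathcal F_s]\le q$ gives

$$\Pr[E\cap V,\ [a,b]\text{ not }q\text{-safe}]\le\frac q{1-q}\Pr[E\cap V^c].$$

Each mark interrupts at most one cell. This case therefore contributes at most $qK/(1-q)$ in expectation.

*Case 3: Cells with $n$ non-overlapping $39$-features.* By (B1), their expected number is at most $8K/n$.

*Case 4: The remaining cells.* Let $\mathcal U$ be the set of words $x_{0:L}$ such that $f(x)$ satisfies all hypotheses of Lemma 6, including oscillation above $\omega_0$, and

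$$\Pr\nolimits_{x_s}\Big[\sum_{u=0}^{L-s}d(W'_u,f(x_{s+u}))^p\le2^p\Big]>q\quad\text{for }0\le s\le L.\tag{B4}$$

By (A1) and (A2), every remaining cell is an occurrence of $\mathcal U$. Reversibility gives $\mathbb EN_{\mathcal U}(0,T)=\mathbb EN_{\mathcal U^*}(0,T)$. At each time in an occurrence of $\mathcal U^*$, the signal has probability above $q$ of retracing its past. We show that this rarely holds at many separated times.

A *window* of scale $\ell\in\{1,2,4,\dots\}$ is an interval $[b-2\ell,b]$ with $b\in\ell\mathbb Z$. It is a *landmark* if

- $[b-3\ell,b+\ell]\subseteq[0,T]$,
- it is a $43$-feature, and
- no window of smaller scale that meets it is a $43$-feature.

This event is determined by $X_{0:b+\ell}$. Landmarks of different scales are disjoint. Those with the same scale and the same parity of $b/\ell$ are non-overlapping. By (B1), the expected number of landmarks is at most $16K$.

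Let $I\subseteq[0,T]$ be an occurrence of $\mathcal U^*$. Lemma 6 gives a $43$-feature $J=[a',a'+\ell']$ at distance at least $N\ell'$ from both ends of $I$. It lies in a window of scale $\ell_0\in[\ell',2\ell')$. Repeatedly pass to a smaller-scale window that meets the current one and is a $43$-feature, as long as one exists. All windows visited lie within $4\ell_0$ of $J$. Since $N=2m+8$, we end at a landmark $[b-2\ell,b]$ with $[b-3\ell,b+m\ell]\subseteq I$.

For any window $[b-2\ell,b]$ and $1\le j\le m$, define

$$s_j=b+j\ell,\qquad I_j=[b+2j\ell,\ b+2(j+1)\ell].$$

The interval $I_j$ is the reflection of the window about $s_j$, and the $I_j$ are non-overlapping. Let $E_j$ be the event that $I_j$ is a $41$-feature and at most $2n$ of $I_1,\dots,I_j$ are $41$-features. On every path,

$$\sum_{j=1}^m\mathbf 1_{E_j}\le2n.\tag{B5}$$

The landmark found in $I$ satisfies

$$\Pr[E_j\mid X_{0:s_j}]>q\quad\text{for all }j\le m.\tag{B6}$$

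To see this, apply (B4) at $s_j$. With conditional probability above $q$, the continuation after $s_j$ is within distance $2$ of the reflection of $W_{b-2\ell:s_j}$. Then $I_j$ is a $41$-feature. Among the $41$-features in the list $I_1,\dots,I_j$, fewer than $n$ lie before $s_j$. Fewer than $n$ lie after $s_j$, since their reflections are $39$-features in $[b-2\ell,s_j]\subseteq I$. At most one straddles $s_j$. Hence $E_j$ occurs.

For a fixed window, let $\Lambda$ be the event that it is a landmark. Since $\Lambda$ is determined by $X_{0:s_1}$, (B5) gives

$$qm\Pr[\Lambda\text{ and (B6)}]\le\mathbb E\Big[\mathbf 1_\Lambda\sum_j\Pr[E_j\mid X_{0:s_j}]\Big]=\mathbb E\Big[\mathbf 1_\Lambda\sum_j\mathbf 1_{E_j}\Big]\le2n\Pr[\Lambda].$$

Non-overlapping occurrences contain distinct landmarks. Summing over windows yields $\mathbb EN_{\mathcal U^*}(0,T)\le32nK/(qm)$.

*Conclusion for $p_s=1$.* Adding the marks to the four cases shows that $\mathcal H_\omega$ has frequency at most

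$$\Big(\gamma+\frac q{1-q}+\frac8n+\frac{32n}{qm}\Big)R.$$

Let $\eta=\epsilon/4$. Choose $q$ and $n$, and then $m$, so that the bracket is at most $\gamma+\eta$. In the original scale, take $\lambda=D/(\eta F)$, so that $R=(1+\eta)F$. The frequency is then at most $(\gamma+\epsilon)F$, and the distortion is at most $(3/\eta)(\omega+1)^pD$. This proves the claim with the constant $C=3(\omega+1)/\eta$.

*Packet drops.* Let the source be lazy and reversible. The sensor runs the given scheme against an independently simulated channel. Keeping only the delivered packets gives a reliable-channel scheme that achieves $(D,p_sF)$. The result just proved converts it into a virtual hold scheme, with output $V_t$, that achieves $(C^pD,(\gamma+\epsilon)p_sF)$.

On the real channel, the sensor sends $V_t$ whenever it differs from the receiver's stored value. There are no more receptions than changes of $V$, so the frequency of attempts is at most $(\gamma+\epsilon)F$. The receiver outputs $V_{t-G_t}$, and $G_t$ is independent of $(X,V)$. The upper time average of $\mathbb E\,d(W_{t-G_t},V_{t-G_t})^p$ is therefore at most $C^pD$.

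It remains to bound $d(W_t,W_{t-G_t})$. By reversibility, the best predictor of $W_{2n}$ from $X_n$ estimates $W_0$ equally well. Hence $\phi(2n)\le2^pe(n)$. Laziness gives $\phi(2n-1)\le2\phi(2n)$. Thus $\phi(n)\le4^pe(n)$ for all $n$, and Lemma 2 gives $\mathbb E\phi(G)\le4^pD$. By Minkowski's inequality, the distortion is at most $(C+4)^pD$. Take $C_\epsilon=C+4$. ∎

## Appendix C: Proof of Theorem 3

We may toss the coin in every slot. The receiver then holds the value of $W$ from the last slot in which the coin showed heads and $H_t=1$. Put $\beta=\alpha p_s$. The frequency and distortion of the coin policy are

$$F'=\alpha\bar\phi,\qquad D'=(1-\beta)\bar\phi,\qquad \bar\phi=\sum_{n\ge1}\beta(1-\beta)^{n-1}\phi(n).\tag{C1}$$

Let $v_t(x)\in\mathbb R^{\mathbb A}$ be the law of $W_t$ given $X_0=x$, so that $v_t=M^tv_0$. For vector-valued functions, write $\langle a,b\rangle=\sum_x\mu(x)\,a(x)\cdot b(x)$, with norm $\|\cdot\|$. Then $\phi(n)=1-\langle v_0,v_n\rangle$ and $e(t)=\mathbb E[1-\max v_t(X_0)]$.

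*Part (i).* For probability vectors $u,z$ and $w=(u+z)/2$, we have

$$1-u\cdot w\le(1-\max u)+(1-\max w).$$

By convexity, it suffices to check this when $z$ is a unit coordinate vector. It then reads $|u|^2\ge2\max u-1$, which is true.

By laziness, the inequality applies to $u=v_t(x)$ with either $w=v_t(x)$ or $w=v_{t+1}(x)$. Reversibility gives $\phi(s+t)=1-\langle v_s,v_t\rangle$. Together with Lemma 2, this yields

$$\phi(n)\le e(\lfloor n/2\rfloor)+e(\lceil n/2\rceil)\le2D+np_sF.$$

By (C1),

$$F'\le F+2\alpha D,\qquad D'\le2D+F/\alpha.$$

For $\alpha=1$, we also have $D'=\mathbb E\phi(G)\le2\,\mathbb Ee(G)\le2D$.

The choice $\alpha=\min\{1,\epsilon F/(2D)\}$ proves the first claim. The choice $\alpha=\min\{1,1/(2\lambda)\}$ gives $D'+\lambda F'\le3(D+\lambda F)$ for every achievable $(D,F)$, which proves the second.

*Part (ii).* Define the symmetric form

$$\mathcal E(a,b)=\tfrac12\sum_{x,y}Q_{xy}\,(a(x)-a(y))\cdot(b(x)-b(y)),\qquad\mathcal E(b)=\mathcal E(b,b).$$

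Expanding the sum gives

$$\langle a,b-Mb\rangle=\mathcal E(a,b)+\tfrac14\sum_{x,y}(Q_{xy}-Q_{yx})\,(a(x)+a(y))\cdot(b(x)-b(y)).$$

The inequality $(u-v)\ln(u/v)\ge2(u-v)^2/(u+v)$ implies

$$\sum_{x,y}\frac{(Q_{xy}-Q_{yx})^2}{Q_{xy}+Q_{yx}}\le\sigma,$$

where terms with zero denominator are omitted. Hence, if $|a(x)|\le1$ for all $x$, Cauchy–Schwarz gives

$$\langle a,b-Mb\rangle\le\sqrt{\mathcal E(a)\mathcal E(b)}+\sqrt{\sigma\mathcal E(b)}.\tag{C2}$$

Put $\delta_t=1-\|v_t\|^2$. Lemma 2 gives $\delta_t\le2e(t)\le2(D+tF)$. Since $2M-\mathrm{Id}$ is stochastic and preserves $\mu$, it is a contraction. This implies $\|Mb\|^2\le\langle b,Mb\rangle=\|b\|^2-\mathcal E(b)$, so

$$\mathcal E(v_t)\le\delta_{t+1}-\delta_t.\tag{C3}$$

Fix $n\ge1$, and put $L=n-1+\lceil D/F\rceil$ and $\delta=\delta_{L+n-1}$. Then

$$\delta\le4LF\le4(D+nF).$$

For $0\le t<L$, decompose

$$\phi(n)=\delta_t+\sum_{j<n}\langle v_t,v_{t+j}-Mv_{t+j}\rangle+\big(\langle v_t,v_{t+n}\rangle-\langle v_0,v_n\rangle\big).$$

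The symmetric form $\langle a,b\rangle-\langle M^ta,M^tb\rangle$ is positive semidefinite. The last term is therefore at most $\sqrt{\delta_t(\delta_{t+n}-\delta_n)}\le\delta$.

By (C3), the average of $\mathcal E(v_{t+j})$ over $t<L$ is at most $\delta/L\le4F$ for each $j<n$. Apply (C2), average over $t$, and use Cauchy–Schwarz. With $\Phi=12F+2\sqrt{F\sigma}$, we obtain

$$\phi(n)\le2\delta+n\big(4F+2\sqrt{F\sigma}\big)\le8D+n\Phi.$$

Take $\alpha=\min\{1,\Phi/(8D)\}$ in (C1). Then $F'\le2\Phi$. Also $D'\le16D$ if $\alpha<1$, and $D'=0$ if $\alpha=1$. ∎
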